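\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rl}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Source Compression with a Quantum Helper\\ That Measures $k$ Copies at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the Hsieh--Watanabe rate region for source coding with a quantum helper is approached when the helper measures only $k$ copies jointly, with unrestricted classical processing. For every finite-dimensional source, the excess weighted sum rate is $O(k^{-2/3}(\log k)^{1/3})$. This order is exact for a source of three pure qubit states, at all sufficiently large weights. For positive definite conditional states, the excess is $(a\kappa^{1/3}+o(1))k^{-2/3}$, where $-a$ is the largest zero of the Airy function and $\kappa$ is a single-letter curvature. For real conditional states of any rank, it is $O(k^{-1}\log k)$ if some optimal measurement commutes with the average state, and $\Omega(k^{-2/3})$ otherwise. The converses rest on an uncertainty relation between energy and time.
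\end{abstract}

\section{Introduction}

A memoryless source $X$ can be compressed without loss to its entropy $H(X)$ \cite{Shannon}. A decoder who sees a correlated source $Y$ needs only $H(X|Y)$ \cite{SW}. If $Y$ is instead seen by a helper with a link of limited rate, then the rates of the sender and the helper must satisfy
\begin{equation}
R_1\ge H(X|U),\qquad R_2\ge I(U;Y)
\end{equation}
for some channel $p_{U|Y}$, as Wyner \cite{Wyner} and Ahlswede and K\"orner \cite{AK} showed. Strong converse exponents \cite{Oohama,TW} and second-order bounds \cite{Liu} have since been obtained for this classical problem.

Devetak and Winter \cite{DW} treated quantum side information held by the decoder. Hsieh and Watanabe \cite{HW,HW2} gave it to a helper with a classical link. In their rate region, $U$ is the outcome of a measurement on one copy, and $I(U;Y)$ becomes a Holevo information. Their code uses Winter's measurement compression \cite{Winter,WHBH}, which acts jointly on an unbounded number of copies. They pointed out that measuring first and compressing afterwards loses rate.

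Their theorem does not say how large the joint measurement has to be. Measurement compression at fixed error has an overhead of order $\sqrt k$ on $k$ copies \cite{Winter,DHWW}, also in its one-shot forms \cite{AJW}. This suggests a loss of order $k^{-1/2}$ per copy. Classical rate-distortion theory \cite{ZYW} suggests $k^{-1}\log k$ instead. The analogous question for channel decoding was studied in \cite{CGZ}.

In this work, we sharpen both halves of the Hsieh--Watanabe theorem by bounding this loss from above and below. For positive definite conditional states, we find its $k^{-2/3}$ term exactly, with no uniqueness or regularity assumption on the optimal measurement. The coefficient is positive for every non-commuting binary source of this kind whenever the helper is useful. For singular states, the loss can be larger by a factor $(\log k)^{1/3}$, and never by more. We also obtain a dichotomy for all real sources, including pure-state ones.

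The main obstacle is that the sender's cost is the block entropy $H(X^n|L)$, where $L$ is the helper's message. Unlike a distortion \cite{DHWW}, this is not the mean of a sum of one-copy observables, and the decoder can exploit any correlation that the measurement leaves among the symbols. We show that the posterior states of \emph{any} nearly optimal measurement can serve as accurate clocks. The Airy constant then enters as it does in phase estimation with a mean energy constraint \cite{SP,BHZW}.

\emph{Notations.} Logarithms are natural. We write $H$ for Shannon and von Neumann entropy, $D$ for relative entropy, $\|\cdot\|$ for the operator norm, and $y_-=\max\{-y,0\}$. POVMs have finitely many outcomes, and $N\omega$ is the outcome distribution of the POVM $N$ on the state $\omega$. For a one-copy observable $Z$, the sum of its copies on $n$ systems is $Z_n$. The symbols $O_P$ and $o_P$ denote orders in probability. Implicit constants never depend on $n$ or $k$.

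Sec.~\ref{sec:main} contains the model, the main result and the proofs. Sec.~\ref{sec:conc} lists what remains open.

\section{Classical Source Compression with a $k$-Local Quantum Helper}\label{sec:main}

Alice and Bob share $n$ copies of $\sum_{x\in\cX}p(x)\proj x\otimes\rho_x$. Here $\cX$ is finite, $p(x)>0$, and Bob's system has dimension $d$. After restricting to its support, we may assume that $\rho=\sum_xp(x)\rho_x$ is positive definite. For $n$ a multiple of $k$, a \emph{$k$-local $(n,\epsilon)$ code} has three parts:
\begin{itemize}
\item Alice maps $X^n$ to a message in $\cM$.
\item Bob measures consecutive blocks of $k$ copies, choosing each POVM according to the earlier outcomes. He then maps the whole record, possibly at random, to $L\in\cL$.
\item Charlie recovers $X^n$ from the two messages with error probability at most $\epsilon$.
\end{itemize}
A pair $(R_1,R_2)$ is \emph{$k$-achievable} if, for all $\epsilon,\delta>0$ and all large multiples $n$ of $k$, there is such a code with $\log|\cM|\le n(R_1+\delta)$ and $\log|\cL|\le n(R_2+\delta)$. Fix a weight $\mu>0$, and let $F_k$ be the infimum of $R_2+\mu R_1$ over these pairs.

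For a one-copy POVM $\Lambda=\{\Lambda_u\}$ with outcome $U$, define states $\sigma_u$ by $p_u\sigma_u=\sqrt\rho\,\Lambda_u\sqrt\rho$, and put $\chi(\Lambda)=H(\rho)-\sum_up_uH(\sigma_u)$. When Bob is unrestricted, the region of \cite{HW} is given by $R_1\ge H(X|U)$ and $R_2\ge\chi(\Lambda)$. Its supporting line of weight $\mu$ has the value
\begin{equation}
F=\min_\Lambda\,\bigl[\chi(\Lambda)+\mu H(X|U)\bigr].
\end{equation}
We call the minimisers \emph{optimal}. We also consider
\begin{equation}
G_n=\inf\,\bigl[H(L)+\mu H(X^n|L)\bigr],
\end{equation}
where $L$ is the outcome of an arbitrary POVM on $n$ copies. The converse in \cite{HW} amounts to $G_n\ge nF$, and the direct part to $G_n\le nF+o(n)$.

Let $h=-\log\rho$ and $\alpha_t(\omega)=e^{-ith}\omega e^{ith}$. Let $U_t$ be the outcome of the rotated POVM $\{\alpha_t(\Lambda_u)\}$, whose Holevo information is again $\chi(\Lambda)$. When all $\rho_x$ are positive definite, define
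\begin{equation}
\kappa=\min_{\Lambda\text{ optimal}}\ \frac\mu2\,\frac{d^2}{dt^2}H(X|U_t)\Big|_{t=0}\ \ge0 .
\end{equation}
Let $-a=-2.338\ldots$ be the largest zero of the Airy function. It is standard that
\begin{equation}\label{eq:airy}
a=\inf_{\|\psi\|_2=1}\int_0^\infty\bigl(|\psi'(y)|^2+y|\psi(y)|^2\bigr)\,dy,
\end{equation}
over $\psi\in H^1_0(0,\infty)$, or equivalently over real smooth $\psi$ with compact support in $(0,\infty)$.

Finally, let $P_1,P_2,P_3$ be real pure qubit states whose Bloch vectors are $120^\circ$ apart. A \emph{trine source} has $\rho=\sum_x\pi_xP_x$, with $\pi$ positive and non-uniform, and $p(x)\rho_x=\frac23\sqrt\rho\,(I-P_x)\sqrt\rho$. Its conditional states are pure.

\begin{theorem}\label{thm:main}
Let $\Delta_k$ denote either $F_k-F$ or $G_k/k-F$. Then $\Delta_k\ge0$, and the following hold as $k\to\infty$.
\begin{enumerate}
\item[(a)] For every source, $\Delta_k=O(k^{-2/3}(\log k)^{1/3})$. If some optimal POVM commutes with $\rho$, then $\Delta_k=O(k^{-1}\log k)$.
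\item[(b)] If all $\rho_x$ are positive definite, then
\begin{equation}
\lim_{k\to\infty}k^{2/3}\Delta_k=a\,\kappa^{1/3}.
\end{equation}
\item[(c)] If all $\rho_x$ are real in a common basis and no optimal POVM commutes with $\rho$, then $\Delta_k=\Omega(k^{-2/3})$.
\item[(d)] For a trine source and every sufficiently large $\mu$, $\Delta_k=\Theta(k^{-2/3}(\log k)^{1/3})$.
\end{enumerate}
\end{theorem}

We call the helper \emph{useful} if $F<\mu H(X)$. This holds for all large $\mu$ unless the $\rho_x$ are all equal.

\begin{proposition}\label{prop:pos}
Let all $\rho_x$ be positive definite and let the helper be useful. Then $\kappa>0$ in each of these cases:
\begin{enumerate}
\item[(i)] $\cX=\{0,1\}$ and $\rho_0\rho_1\ne\rho_1\rho_0$;
\item[(ii)] the matrix $(\Tr\rho^j\rho_x)_{0\le j<d,\,x\in\cX}$ has rank $|\cX|$, and the commutators $[\rho,\rho_x]$ span a space of dimension $|\cX|-1$.
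\end{enumerate}
Condition (ii) holds for almost every source with $2\le|\cX|\le d$.
\end{proposition}

Part (c) covers, for example, the equiprobable pure states $(\cos\vartheta,\pm\sin\vartheta)$ with $0<\vartheta<\pi/4$, whenever the helper is useful. Indeed, a POVM commuting with $\rho$ reveals nothing about this source.

Since $F_{jk}\le F_k$, each positive lower bound above gives $F_k>F$ for \emph{every} $k$. In those cases no measurement of bounded size attains the boundary, however its outcomes are compressed. The quantity $G_n$ also has a meaning at block length $n$. Up to $O(1)$, it is the least weighted expected length of zero-error prefix codes when Alice overhears Bob.

\subsection{Preliminaries}

The next lemma shows that it is enough to prove Theorem~\ref{thm:main} for $G_k$. The inequality $F_k\ge F$ is the converse in \cite{HW}.

\begin{lemma}\label{lem:red}
$G_k-O(\log k)\le kF_k\le G_k$.
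\end{lemma}
\begin{proof}
For the upper bound, Bob applies one POVM to every block and compresses the outcomes to their entropy. Alice uses Slepian--Wolf coding.

For the lower bound, let $\mathbf X_j$ and $Y_j$ be the source block and the outcome in round $j$. Given $Y^{j-1}$, the earlier source blocks are independent of $(\mathbf X_j,L)$. Hence
\begin{align*}
\log|\cL|&\ge\textstyle\sum_jI(L;Y_j|Y^{j-1}),\\
H(X^n|L)&\ge\textstyle\sum_jH(\mathbf X_j|L,Y^{j-1}),
\end{align*}
and Fano's inequality gives $H(X^n|L)\le\log|\cM|+n\epsilon\log|\cX|+\log2$. Given $Y^{j-1}$, the variables $\mathbf X_j-Y_j-L$ form a Markov chain. So it suffices to prove
\[
I(L;Y)+\mu H(X^k|L)\ge G_k-O(\log k)
\]
whenever $Y$ is a POVM outcome on $k$ copies and $X^k-Y-L$ is a Markov chain. Put $I=I(L;Y)$. We may assume $I\le G_k=O(k)$.

The strong functional representation lemma \cite{LE} gives a variable $W$, independent of $(X^k,Y)$, such that $L$ is a function of $(Y,W)$ and $H(L|W)\le I+\log(I+1)+4$. Each value of $W$ defines a POVM with outcome $L$. Thus $G_k\le H(L|W)+\mu H(X^k|L,W)$, and the claim follows.
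\end{proof}

\emph{Posterior states.} The operators $M_x=p(x)\rho^{-1/2}\rho_x\rho^{-1/2}$ form a POVM $M$. POVMs $\{\Lambda_\ell\}$ on $n$ copies correspond exactly to decompositions $\rho^{\otimes n}=\sum_\ell p_\ell\sigma_\ell$, through
\[
p_\ell\sigma_\ell=\sqrt{\rho^{\otimes n}}\,\Lambda_\ell\sqrt{\rho^{\otimes n}} .
\]
Given $L=\ell$, the law of $X^n$ is $M^{\otimes n}\sigma_\ell$. We call the tensor factors $B_1,\dots,B_n$ of $\sigma_\ell$ \emph{sites}.

It follows that $F$ is the value at $\rho$ of the lower convex envelope of the continuous function $\omega\mapsto D(\omega\|\rho)+\mu H(M\omega)$. The minimum is attained, because the graph of this function has a compact convex hull. Since $\rho$ is an interior point, there is a Hermitian $Z$ with $\Tr Z\rho=F$ and
\begin{equation}
J(\omega):=D(\omega\|\rho)+\mu H(M\omega)-\Tr Z\omega\ge0
\end{equation}
for all states $\omega$. A one-copy POVM is optimal exactly when $J(\sigma_u)=0$ for all $u$.

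\begin{lemma}\label{lem:cpt}
For a continuous function $\gamma$ on states, the minimum $\gamma_*$ of $\sum_up_u\gamma(\sigma_u)$ over optimal POVMs exists. For each $\eta>0$ there is $\delta>0$ such that every finite ensemble with $\|\E\omega-\rho\|\le\delta$ and $\E J(\omega)\le\delta$ has $\E\gamma(\omega)\ge\gamma_*-\eta$.
\end{lemma}
\begin{proof}
The convex hull of $\{(\omega,J(\omega),\gamma(\omega))\}$ is compact. Its points with first coordinates $(\rho,0)$ are exactly those that come from optimal POVMs. Both claims follow by taking convergent subsequences.
\end{proof}

For a state $\sigma$ on $n$ sites, put
\[
J_n(\sigma)=D(\sigma\|\rho^{\otimes n})+\mu H(M^{\otimes n}\sigma)-\Tr Z_n\sigma .
\]
The following is a form of the single-letterisation in \cite{HW}.

\begin{lemma}\label{lem:chain}
Let $M$ be a classical post-processing of a POVM $N$. Measure $N$ on every site of $\sigma$, with outcomes $Y^n$, and let $\omega_i$ be the state of site $i$ given $Y^{i-1}$. Then
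\begin{equation}\label{eq:chain}
J_n(\sigma)\ge\textstyle\sum_i\E J(\omega_i)\ge0 .
\end{equation}
For $N=M$, we have $J_n(\sigma)=\sum_i(\E J(\omega_i)+s_i)$, where
\[
s_i=H(B_i|X^{i-1})-H(B_i|B^{i-1})\ge0 .
\]
If $M$ is measured on a set $S$ of sites and $\sigma'$ is the conditional state of the others, then $\E J_{n-|S|}(\sigma')\le J_n(\sigma)$.
\end{lemma}
\begin{proof}
Generate $X_i$ from $Y_i$. Then $H(X_i|X^{i-1})\ge H(X_i|Y^{i-1})=\E H(M\omega_i)$, with equality if $N=M$. Data processing gives $H(B_i|B^{i-1})\le H(B_i|Y^{i-1})=\E H(\omega_i)$. The remaining terms of $J_n$ are linear in the one-site marginals $\E\omega_i$. Summing over $i$ proves the first two claims. The same argument for the two groups $S$ and $S^c$ gives $J_n(\sigma)\ge J_{|S|}(\sigma_S)+\E J_{n-|S|}(\sigma')$.
\end{proof}

\begin{lemma}\label{lem:hol}
Let $T$ be a real random variable and $\sigma$ a fixed state on $n$ sites. Any measurement outcome $Y$ on $\alpha_T^{\otimes n}(\sigma)$ satisfies $I(T;Y)\le d\log(n+1)$.
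\end{lemma}
\begin{proof}
The operator $h_n$ has at most $(n+1)^d$ distinct eigenvalues. The orbit of a purification of $\sigma$ therefore spans at most that many dimensions. Apply Holevo's bound.
\end{proof}

\subsection{Converse}

Fix a POVM on $n$ copies. Its excess cost splits as
\begin{equation}
H(L)+\mu H(X^n|L)-nF=A+K,
\end{equation}
where $A=H(L)-\E D(\sigma_L\|\rho^{\otimes n})$ and $K=\E J_n(\sigma_L)\ge0$.

We first write $A$ as a mean energy. Take spectral decompositions $p_\ell\sigma_\ell=\sum_j\lambda_{\ell j}\proj{v_{\ell j}}$ with $\lambda_{\ell j}>0$, and define
\begin{align*}
\ket\Psi&=\textstyle\sum_{\ell,j}\sqrt{\lambda_{\ell j}}\,\ket{\ell,j}\otimes\ket{v_{\ell j}},\\
\Xi&=-\textstyle\sum_{\ell,j}(\log\lambda_{\ell j})\proj{\ell,j}\otimes I-I\otimes h_n .
\end{align*}
Then $\av\Xi=A$ in the state $\Psi$. From $\lambda_{\ell j}\proj{v_{\ell j}}\le\rho^{\otimes n}$ we get $\lambda_{\ell j}\langle v_{\ell j}|e^{h_n}\ket{v_{\ell j}}\le1$, and so $\av{e^{-\Xi}}\le\sum\lambda_{\ell j}=1$. Consequently,
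\begin{equation}\label{eq:wall}
A\ge0,\qquad\av{\Xi_-}\le1,\qquad\av{|\Xi|}\le A+2 .
\end{equation}
Moreover, measuring $\ell$ on $e^{it\Xi}\ket\Psi$ and discarding $j$ leaves $\alpha_t^{\otimes n}(\sigma_\ell)$ with probability $p_\ell$.

The next lemma is a version of the Heisenberg limit of \cite{SP,BHZW} with a truncated loss and a soft lower bound on the energy. The Fourier treatment of the prior follows \cite{GDWB}.

\begin{lemma}\label{lem:unc}
For each $\eta>0$ there are $c\ge1$ and a bounded random variable $\theta$ with the following property. For every finite-dimensional pure state $\Psi$, every Hermitian $Q$, and every estimate $\hat\theta$ obtained by measuring $e^{i\theta Q}\ket\Psi$,
\[
\av Q+\E\min\{(\theta-\hat\theta)^2,c\}\ge a-\eta-(c+1)\av{Q_-} .
\]
\end{lemma}
\begin{proof}
Put $V_c(y)=y+(c+1)y_-$, so that $V_c(y)\ge|y|$. Let $\hat f$ denote the unitary Fourier transform. We claim that, for some $c$, every $f\in L^2(\mathbb R)$ satisfies
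\begin{equation}\label{eq:trunc}
\int\min\{s^2,c\}|f(s)|^2ds+\int V_c|\hat f|^2\ge\Bigl(a-\frac\eta2\Bigr)\|f\|_2^2 .
\end{equation}
Otherwise, take a violating unit vector $f_c$ for each integer $c\ge1$. Both $|f_c|^2$ and $|\hat f_c|^2$ have uniformly small tails, so a subsequence converges in $L^2$ to a unit vector $f$ \cite{Pego}. By Fatou's lemma, $\hat f$ vanishes on the negative half-line, and $\int s^2|f|^2+\int y|\hat f|^2\le a-\eta/2$. Then $\hat f\in H_0^1(0,\infty)$ contradicts \eqref{eq:airy}. This proves \eqref{eq:trunc}, which extends to vector-valued $f$ by summing over components.

Let $\theta$ have density $g^2$, with $g$ real, smooth and compactly supported. Let $\xi$ have the even density $|\hat g|^2$. By dilating $g$, we arrange that $(c+1)\E|\xi|\le\eta/2$. If the POVM element $E_j$ yields the estimate $\theta_j$, set
\[
f(s)=\textstyle\bigoplus_j g(\theta_j+s)\sqrt{E_j}\,e^{i(\theta_j+s)Q}\ket\Psi .
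\]
Then $\|f(s)\|^2$ is the density of $\theta-\hat\theta$, and
\[
\hat f(y)=\textstyle\bigoplus_je^{i\theta_jy}\sqrt{E_j}\,\hat g(y-Q)\ket\Psi .
\]
So $\|\hat f(y)\|^2$ is the density of the measured value of $Q$ plus an independent copy of $\xi$. The mean of $V_c$ under this density is at most $\av Q+(c+1)(\av{Q_-}+\E|\xi|)$. Now apply \eqref{eq:trunc}.
\end{proof}

\begin{proof}[Lower bound in (b)]
If $\kappa=0$, use $A+K\ge0$. Otherwise put $w=(\kappa n)^{1/3}$. It suffices to show that $\liminf(A+K)/w\ge a$ for any sequence of POVMs with $A+K\le aw$.

\emph{A common refinement.} Choose $\delta>0$ with $M_x\ge\delta I$ for all $x$, and a POVM $\{E_j\}$ whose elements form a basis of the Hermitian matrices. Let $N$ consist of the operators $M_x-\delta I$ and $\delta|\cX|E_j$. Write $\alpha_t(M_x)-M_x=\sum_je_{xj}(t)E_j$. Then $\sum_xe_{xj}(t)=0$, and
\[
\alpha_t(M_x)=(M_x-\delta I)+\sum_j\frac{\delta+e_{xj}(t)}{\delta|\cX|}\,\delta|\cX|E_j .
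\]
Hence $\alpha_t(M)$ is a post-processing of $N$ for all small $|t|$. The map $\omega\mapsto N\omega$ is also injective.

\emph{A clock experiment.} Fix $\eta>0$, and take $c$ and $\theta$ from Lemma~\ref{lem:unc}. Let $T=\theta/w$ be independent of $L$. Measure $N$ on every site of $\alpha_T^{\otimes n}(\sigma_L)$, obtaining $Y^n$. Let $\omega_i$ be the state of site $i$ given $(T,L,Y^{i-1})$, and let $\bar\omega_i=\E[\omega_i|L,Y^{i-1}]$. Define
\[
\Phi(s)=\frac1n\sum_iJ(\alpha_{-s}\omega_i),\qquad
\bar\Phi(s)=\frac1n\sum_iJ(\alpha_{-s}\bar\omega_i).
\]
The function $\bar\Phi$ depends only on $(L,Y^n)$.

The term $D(\alpha_s\omega\|\rho)$ does not depend on $s$, and $\Tr M_x\omega\ge\delta$. So the first three $s$-derivatives of $J(\alpha_s\omega)$ are uniformly bounded and Lipschitz in $\omega$. We need three estimates.

First, Lemma~\ref{lem:chain}, applied to $\sigma_L$ and $\alpha_{-T}(N)$, gives for large $n$
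\begin{equation}\label{eq:kin}
n\,\E\Phi(T)\le K=O(n^{1/3}).
\end{equation}

Second, the chain rule and Lemma~\ref{lem:hol} give
\[
\textstyle\sum_i\E D(N\omega_i\|N\bar\omega_i)=I(T;Y^n|L)\le d\log(n+1).
\]
By Pinsker's inequality and injectivity, $\frac1n\sum_i\E\|\omega_i-\bar\omega_i\|=O(\sqrt{\log n/n})$. Therefore
\begin{equation}\label{eq:close}
|\Phi'(0)-\bar\Phi'(0)|+|\Phi''(0)-\bar\Phi''(0)|=o_P(n^{-1/3}).
\end{equation}

Third, the average of $\alpha_T^{\otimes n}(\sigma_L)$ over $L$ is $\rho^{\otimes n}$, so the $Y_i$ are i.i.d.\ with law $N\rho$. Their empirical distribution differs from $\frac1n\sum_iN\omega_i$ by an average of bounded martingale differences. Thus $\frac1n\sum_i\alpha_{-T}\omega_i\to\rho$ in probability. Take $\gamma(\omega)=\frac12\partial_t^2J(\alpha_t\omega)|_{t=0}$, for which $\gamma_*=\kappa$. Lemma~\ref{lem:cpt} and \eqref{eq:kin}, applied to the empirical ensemble of the $\alpha_{-T}\omega_i$, give
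\begin{equation}\label{eq:curv}
\Phi''(T)\ge2\kappa-o_P(1).
\end{equation}

\emph{Reading the clock.} Since $\Phi\ge0$ and $\Phi''$ is bounded, $\Phi'(T)^2=O(\Phi(T))$. By \eqref{eq:kin} and \eqref{eq:curv}, the ratio $z=\Phi'(T)/\Phi''(T)$ is defined with probability tending to one, and $z=O_P(n^{-1/3})$. Expanding $\Phi(T-z)\ge0$ around $T$ gives
\[
\Phi(T)\ge\tfrac12\Phi''(T)z^2-O(|z|^3)\ge\kappa z^2-o_P(n^{-2/3}).
\]
Define $\hat T=-\bar\Phi'(0)/\bar\Phi''(0)$, with $\hat T=0$ if the denominator vanishes. Taylor's formula gives
\begin{align*}
\Phi'(0)&=\Phi''(T)(z-T)+O(T^2),\\
\Phi''(0)&=\Phi''(T)+O(|T|).
\end{align*}
With \eqref{eq:close} and $|T|=O(n^{-1/3})$, this yields $\hat T=T-z+o_P(n^{-1/3})$. Put $\hat\theta=w\hat T$. As $\kappa n=w^3$, we obtain
\[
n\Phi(T)/w\ge(\theta-\hat\theta)^2-o_P(1).
\]
The left side is non-negative. Truncating at $c$ and using \eqref{eq:kin},
\[
K/w\ge\E\min\{(\theta-\hat\theta)^2,c\}-o(1).
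\]

The estimate $\hat\theta$ is a function of $(L,Y^n)$. It therefore results from a measurement on $e^{i\theta Q}\ket\Psi$ with $Q=\Xi/w$. By \eqref{eq:wall}, $\av Q=A/w$ and $\av{Q_-}\le1/w$. Lemma~\ref{lem:unc} now gives $(A+K)/w\ge a-\eta-o(1)$, and $\eta$ was arbitrary.
\end{proof}

For singular states, the common refinement need not exist. We use the imaginary parts of the posterior states as a clock instead.

\begin{proof}[Lower bounds in (c) and (d)]
The source is real, so we may replace $Z$ by its entrywise real part. Then
\begin{equation}\label{eq:real}
J(\omega)=J(\Rl\omega)+D(\omega\|\Rl\omega)\ge\tfrac12\|\omega-\Rl\omega\|_1^2 .
\end{equation}
In particular, all zeros of $J$ are real.

\emph{The trine source.} Here $M_x=\frac23(I-P_x)$. Let $\beta(\omega)=\min_x(1-\Tr P_x\omega)$ and $q=M\omega$. In Bloch coordinates one finds $\sum_xq_x^2\le\frac12$. Hence $H(q)\ge\log2$, with equality only at the states $P_x$. Near $P_x$, the entry $q_x$ equals $\frac23\beta$, and the other two are $\frac12+O(\sqrt\beta)$. So
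\[
H(q)=\log2+\tfrac23\beta\log(1/\beta)+O(\beta).
\]
By compactness, $H(q)-\log2\ge c_0\beta\log(e/\beta)$ everywhere, for some $c_0>0$. Measuring in the eigenbasis of the nearest $P_x$ shows that $H(\omega)\le\beta\log(e/\beta)$. For $\mu\ge2/c_0$, the choice $Z=h+(\mu\log2)I$ therefore gives
\begin{equation}\label{eq:kink}
J(\omega)=\mu[H(q)-\log2]-H(\omega)\ge\beta\log(e/\beta).
\end{equation}
This $Z$ is admissible, because $J(P_x)=0$ and $\rho=\sum_x\pi_xP_x$. Every optimal POVM has all three $P_x$ among its posterior states. Since $\rho\ne I/2$, none commutes with $\rho$.

\emph{Imaginary observables.} Let $\sigma$ be a state on $m$ sites. Let $\tau_1,\dots,\tau_m$ be purely imaginary Hermitian matrices of norm at most one, with $\tau_i$ acting on site $i$. We claim that for $t>0$,
\begin{equation}\label{eq:char}
\bigl|1-\Tr\sigma e^{it\sum_i\tau_i}\bigr|\le mt^2/2+t\,\Gamma(\sigma),
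\end{equation}
with $\Gamma(\sigma)=\sqrt{6mJ_m(\sigma)}$. For the trine source, we may also take
\[
\Gamma(\sigma)=2mb+\frac{2J_m(\sigma)}{b\log(e/b^2)}
\]
for any sufficiently small $b>0$.

Insert the factors $e^{it\tau_i}$ one at a time. The $i$th factor changes the expectation by at most $t^2/2+t|\Tr\sigma(\tau_i\otimes O_i)|$. Here $O_i$ is a unitary on the earlier sites or on the later sites, according to the order of insertion. Let $\omega_i$ and $s_i$ be as in Lemma~\ref{lem:chain} with $N=M$.

For the first choice of $\Gamma$, use the earlier sites. Dilate their measurement to an isometry $B^{i-1}\to X^{i-1}E$, so that $s_i=I(B_i;E|X^{i-1})$. The Fawzi--Renner theorem \cite{FR} states that some channel $X^{i-1}\to X^{i-1}E$ recovers the state on $B_iX^{i-1}E$ from its marginal with squared fidelity at least $e^{-s_i}$. The error in trace norm is then at most $2\sqrt{s_i}$. The recovered state has the form $\E[\omega_i\otimes\zeta_{X^{i-1}}]$ for some states $\zeta_{x^{i-1}}$. As $\Tr\tau_i\Rl\omega_i=0$, \eqref{eq:real} gives
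\[
|\Tr\sigma(\tau_i\otimes O_i)|\le2\sqrt{s_i}+\E\sqrt{2J(\omega_i)} .
\]
Sum over $i$, and use Cauchy--Schwarz and Lemma~\ref{lem:chain}.

For the second choice, use the later sites and condition on $X^{i-1}$. Let $P$ be the trine state nearest to $\omega_i$. Since $P\tau_iP=0$, we have $\tau_i=(I-P)\tau_i+P\tau_i(I-P)$. Cauchy--Schwarz then gives
\[
|\Tr\sigma(\tau_i\otimes O_i)|\le2\,\E\sqrt{\beta(\omega_i)} .
\]
The concave function $y\log(e/y^2)$ takes its minimum on $[b,1]$ at $b$ when $b$ is small. So \eqref{eq:kink} implies $\sqrt\beta\le b+J/(b\log(e/b^2))$. Summing over $i$ completes the proof of \eqref{eq:char}.

\emph{Choosing the clock.} Put $w=n^{1/3}$ in (c) and $w=(n\log n)^{1/3}$ in (d). Suppose that $A+K\le cw$ for arbitrarily large $n$. We derive a contradiction for a sufficiently small constant $c\in(0,1)$.

Let $\gamma(\omega)=\|[h,\Rl\omega]\|_1$. No optimal POVM commutes with $\rho$, and the zeros of $J$ are real, so $\gamma_*>0$. By Lemma~\ref{lem:cpt}, there is $\eta>0$ such that $\E\omega=\rho$ and $\E J(\omega)\le\eta$ imply $\E\gamma(\omega)\ge\eta$.

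We condition on a few sites, as in correlation rounding \cite{RT}. Average \eqref{eq:chain}, with $N=M$, over all orderings of the sites, and keep its first $\lceil cw/\eta\rceil$ terms. One of these terms is at most $\eta$. Hence there is a set $S$ with $|S|\le cw/\eta$ such that the states $\nu_i$ of the sites $i\notin S$, given $(L,X_S)$, have average $\E J(\nu_i)$ at most $\eta$. Since $\E\nu_i=\rho$, their average $\E\gamma(\nu_i)$ is at least $\eta$.

Let $\tau_i$ be the sign of the imaginary Hermitian matrix $\mathrm i[\Rl\nu_i,h]$, with $\operatorname{sign}0=0$. It is again imaginary, and
\begin{equation}\label{eq:sign}
\Tr\nu_i\,\mathrm i[h,\tau_i]=\gamma(\nu_i).
\end{equation}

\emph{Shifting the energy.} Apply to $\Psi$ an isometry on the sites in $S$ that records $X_S$, and call the result $\Psi$ again. Let $Q=(\Xi+\sum_{i\in S}h_i)/w$. It acts trivially on those sites, and \eqref{eq:wall} gives $\av{|Q|}=O(c)+o(1)$. Let
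\[
W=\exp\Bigl(\mathrm i\,\frac wn\sum_{i\notin S}\tau_i\Bigr),
\]
controlled on the registers that hold $L$ and $X_S$.

We apply \eqref{eq:char} to the conditional states, with $b=\sqrt c/w$ in (d). By Lemma~\ref{lem:chain}, their mean cost is at most $K\le cw$. In both cases this gives $\E\Gamma\le5\sqrt c\,n/w$. Hence
\[
|1-\av W|\le5\sqrt c+o(1),\qquad\|W^\dagger\Psi-\Psi\|=O(c^{1/4})+o(1).
\]
On the other hand, expanding each factor of $W$ gives, in norm,
\[
V:=Q-W^\dagger QW=\frac1n\sum_{i\notin S}\mathrm i[h,\tau_i]+O(w/n).
\]
So $\|V\|=O(1)$, and $\av V\ge\eta-o(1)$ by \eqref{eq:sign}.

Let $\Pi$ be the spectral projector of $Q$ for $[-\eta/8,\eta/8]$. By Markov's inequality, both $\Psi_1=\Pi\Psi$ and $\Psi_2=W^\dagger\Pi\Psi$ lie within $O(c^{1/4})+o(1)$ of $\Psi$. Moreover,
\[
|\langle\Psi_2|V|\Psi_1\rangle|\le\|Q\Psi_1\|+\|W^\dagger QW\Psi_2\|\le\eta/4 .
\]
Thus $\eta\le\eta/4+O(c^{1/4})+o(1)$, which is false for small $c$. We conclude that $G_n-nF\ge cw$ for all large $n$.
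\end{proof}

\subsection{Direct Coding Theorem}

We first thin out a POVM by sampling its elements. This is the operator sampling of \cite{Winter}, with probabilities proportional to the norms as in \cite{SS}.

\begin{lemma}\label{lem:samp}
Let $\{\Lambda_v\}$ be a POVM on $n$ copies, with outcome $V$ and outcome probabilities $p_v>0$. Then, uniformly in the POVM,
\[
G_n\le\E\log\frac{\|\Lambda_V\|}{p_V}+\mu H(X^n|V)+O(\log n).
\]
\end{lemma}
\begin{proof}
Keep each $v$ independently with probability $r_v=\min\{1,n^4\|\Lambda_v\|\}$. Let $\Sigma$ be the sum of $\Lambda_v/r_v$ over the kept $v$, so that $\E\Sigma=I$. The random terms have norm at most $n^{-4}$, and the deterministic ones can be split into pieces of that size.

The matrix Chernoff bound \cite[Thm.~1.1]{Tropp} applies to independent positive matrices of dimension $m$ and norm at most $R$ whose means sum to $I$. It gives $\Pr\{\|\Sigma-I\|>\delta\}\le2me^{-\delta^2/(3R)}$ for $\delta\in(0,1)$. With $\delta=1/n$, the event $\|\Sigma-I\|\le\delta$ thus has probability at least $1/(1+\delta)$ for large $n$.

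On this event, the kept operators $\Lambda_v/((1+\delta)r_v)$ and the remainder $I-\Sigma/(1+\delta)$ form a POVM. The remainder has probability at most $2/n$, so it contributes $O(1)$ to $H(L)+\mu H(X^n|L)$. Rescaling an element does not change its posterior. A kept $v$ therefore contributes $p_vc_v/((1+\delta)r_v)$, where
\[
c_v=\log\frac{(1+\delta)r_v}{p_v}+\mu H(X^n|V=v)\ge0 .
\]
Given the event, the expected sum of these contributions is at most $\sum_vp_vc_v$. Finally, $r_v\le n^4\|\Lambda_v\|$.
\end{proof}

\begin{proof}[Upper bounds in Theorem~\ref{thm:main}]
Fix an optimal POVM $\Lambda$, with ensemble $\{p_u,\sigma_u\}$. Fix a real smooth unit vector $\psi$ with compact support in $(0,\infty)$, and a width $1\le w\le n$.

\emph{Bob's measurement.} Define the energy windows
\[
\Omega_y=w^{-1/2}\psi\bigl((y-h_n)/w\bigr),\qquad\textstyle\int\Omega_y^2\,dy=I .
\]
Write $\bigotimes_i\sigma_{u_i}=\sum_se^{-s}\Pi_{u^n,s}$, summing over its distinct non-zero eigenvalues. For $v=(u^n,s,m)$ with $m$ an integer, put
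\[
\zeta_v=p_{u^n}e^{-s}\int_{m-1}^m\Omega_y\Pi_{u^n,s}\Omega_y\,dy,
\]
where $p_{u^n}=\prod_ip_{u_i}$. The windows commute with $\rho^{\otimes n}$, so $\sum_v\zeta_v=\rho^{\otimes n}$. This decomposition defines a POVM $\{\Lambda_v\}$, from which we omit the zero elements.

\emph{Bob's rate.} Since $\psi$ vanishes on the negative half-line,
\[
\zeta_v\le p_{u^n}e^{-s}\,\mathbf 1\{h_n\le m\}\le p_{u^n}e^{m-s}\rho^{\otimes n}.
\]
Hence $\|\Lambda_v\|\le p_{u^n}e^{m-s}$. Under the outcome distribution $p_v=\Tr\zeta_v$, the sequence $U^n$ has law $p_{u^n}$, and
\begin{align*}
\E s&=n\textstyle\sum_up_uH(\sigma_u),\\
\E m&\le nH(\rho)+w\textstyle\int y\psi^2+1 .
\end{align*}
Given $U^n$, the pair $(s,m)$ takes polynomially many values, so its conditional entropy is $O(\log n)$. Therefore
\begin{equation}\label{eq:bob}
\E\log\frac{\|\Lambda_V\|}{p_V}\le n\chi(\Lambda)+w\int y\psi^2+O(\log n).
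\end{equation}

\emph{Alice's rate.} Let $\xi$ have density $|\hat\psi|^2$, and put $T=\xi/w$. The variable $\xi$ is symmetric, all its moments are finite, and $\E\xi^2=\int\psi'^2$. By Parseval's identity in the eigenbasis of $h_n$,
\[
\textstyle\int\Omega_y\,\sigma\,\Omega_y\,dy=\E\,\alpha_T^{\otimes n}(\sigma)
\]
for every $\sigma$. Thus $(U^n,X^n)$ has the law obtained by drawing $T$ independently of $U^n$ and measuring $M^{\otimes n}$ on $\bigotimes_i\alpha_T(\sigma_{U_i})$. Write $\phi(t)=H(X|U_t)$. Lemma~\ref{lem:hol} gives
\[
H(X^n|V)\le H(X^n|U^n)\le n\,\E\phi(T)+d\log(n+1).
\]
Together with \eqref{eq:bob} and Lemma~\ref{lem:samp}, this proves
\begin{equation}\label{eq:direct}
G_n-nF\le w\int y\psi^2+n\mu\,\E[\phi(T)-\phi(0)]+O(\log n).
\end{equation}

\emph{Choice of the width.} If $\Lambda$ commutes with $\rho$, then $\phi$ is constant, and we take $w=1$.

For a general source, the joint law of $(X,U_t)$ has bounded second derivative in $t$. Its average over $T$ is therefore within $O(w^{-2})$ of its value at $0$. Concavity and continuity of conditional entropy give $\E\phi(T)-\phi(0)\le O(w^{-2}\log w)$. Taking $w=(n\log n)^{1/3}$ proves (a), and with it the upper bound in (d).

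If all $\rho_x$ are positive definite, then $\phi'''$ is bounded. Choose $\Lambda$ attaining $\kappa$. The right side of \eqref{eq:direct} becomes
\[
w\int y\psi^2+\frac{\kappa n}{w^2}\int\psi'^2+O(n/w^3+\log n).
\]
If $\kappa>0$, take $w=(\kappa n)^{1/3}$, let $n\to\infty$, and then optimise $\psi$ using \eqref{eq:airy}. If $\kappa=0$, take $w=n^{1/4}$. This completes (b).
\end{proof}

\subsection{Positivity of the Curvature}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Suppose that an optimal POVM attains $\kappa=0$. Let $\sigma$ be one of its posterior states, and put $q=M\sigma$. The state $\sigma$ minimises $J$. It is positive definite, because $H(\omega)$ has infinite slope at singular states while the other terms of $J$ are smooth. Stationarity gives
\begin{equation}\label{eq:stat}
\log\sigma+h-Z-\mu\textstyle\sum_x(\log q_x)M_x\ \propto\ I .
\end{equation}

Every posterior state has $\partial_t^2J(\alpha_t\sigma)|_{t=0}\ge0$, and these numbers average to zero. So $v=-\mathrm i[h,\sigma]$ is a null vector of the positive semi-definite Hessian of $J$ on traceless Hermitian matrices. The derivative of $\log\sigma$ along $v$ is $-\mathrm i[h,\log\sigma]$. Hence, for some scalar $c$,
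\[
-\mathrm i[h,\log\sigma]=\textstyle\sum_xc_xM_x+cI,\qquad c_x=\mu\Tr(M_xv)/q_x .
\]
We have $\sum_xq_xc_x=\mu\Tr v=0$, so taking the trace against $\sigma$ gives $c=0$. Taking the trace against $\rho^{j+1}$ then gives
\[
\textstyle\sum_xc_x\,p(x)\Tr\rho^j\rho_x=0\qquad(j\ge0).
\]
In case (ii), all $c_x$ therefore vanish. In case (i), they vanish if $q\ne p$, because $\sum_xq_xc_x=\sum_xp(x)c_x=0$. In either case, $q\neq p$ implies $[h,\log\sigma]=0$.

Since the helper is useful, $U$ is not independent of $X$. So two outcomes have distinct posteriors $q$ and $q'$, both different from $p$. Subtracting their equations \eqref{eq:stat} shows that $\sum_x\log(q_x/q'_x)M_x$ commutes with $\rho$. Equivalently,
\[
\textstyle\sum_x\log(q_x/q_x')\,p(x)[\rho,\rho_x]=0 .
\]
In both cases the commutators span $|\cX|-1$ dimensions, so their only linear relation is $\sum_xp(x)[\rho,\rho_x]=0$. Hence $q_x/q'_x$ is constant and $q=q'$, a contradiction.

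Each half of (ii) says that some polynomial in the source does not vanish, so one example of each suffices for the last claim. Let $2\le|\cX|\le d$, and let $\rho$ be diagonal with distinct eigenvalues. The first half holds for linearly independent diagonal $\rho_x$, by Vandermonde's determinant. The second holds when the $\rho_x-\rho$ are small off-diagonal matrices spanning $|\cX|-1$ dimensions.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conc}

We quantified the loss in the Hsieh--Watanabe region when the helper measures $k$ copies at a time. Its worst-case order over finite-dimensional sources is $k^{-2/3}(\log k)^{1/3}$, and for positive definite conditional states its $k^{-2/3}$ term is now known exactly. The exponent comes from a balance on each block. An energy window of width $w$ costs Bob about $w$ nats and costs Alice about $k/w^2$ nats. For the trine source, the window also produces symbols that the optimal measurement would rule out, and describing them costs the extra logarithm.

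Three questions remain open. We have not determined the constants in parts (c) and (d). Our lower bounds do not cover sources that are neither real nor positive definite. Finally, we do not know whether the term $a(\kappa n)^{1/3}$ also appears, after the Gaussian term, for fixed-length codes at a fixed error probability.

\end{document}
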